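\documentclass{article}
\usepackage{fullpage,times,natbib,xspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^\star}
\newcommand{\query}{\textsc{Band-Query}\xspace}
\newcommand{\perc}{\textsc{Band-Perceptron}\xspace}

\title{Efficient Active Learning of Halfspaces with Tsybakov Noise:\\ A Short Perceptron Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2024} showed that under a well-behaved unlabeled distribution and Tsybakov noise with parameter $\alpha\in(\frac13,1]$, halfspaces in $\RR^d$ can be actively learned in polynomial time from $\tilde O(d(\frac1\epsilon)^{\frac{8-6\alpha}{3\alpha-1}})$ labels. We give a short, self-contained proof of this result, using a simpler learner: three runs of a Perceptron, followed by a coordinatewise median. The proof tracks the distance to the optimal halfspace directly, and its only tools are Hoeffding's lemma and Markov's inequality. It also lowers the label complexity to $\tilde O(d(\frac1\epsilon)^{\frac{4-4\alpha}{3\alpha-1}})$ on the same range of $\alpha$.
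\end{abstract}

\section{Introduction}

An active learner sees unlabeled examples for free and pays only for the labels it requests. Let $D$ be a distribution on $\RR^d\times\{-1,+1\}$ with marginal $D_X$ on $\RR^d$. The learner may draw $x$ from $D_X$ and, if it wishes, ask for the label $y$. It has to output a halfspace $x\mapsto\sign\inner wx$ whose error $\err(w):=\PP_D(\sign\inner wx\ne y)$ is, with probability $1-\delta$, within $\epsilon$ of the best possible. Its \emph{label complexity} is the number of labels it asks for. We work with the following noise model~\citep{tsybakov2004}.

\begin{definition}[Tsybakov noise condition]\label{def:tnc}
Let $\ws$ be a unit vector and put $\eta(x):=\PP_D(y\ne\sign\inner{\ws}{x}\mid x)$. We say that $D$ has \emph{$(A,\alpha)$-Tsybakov noise} with respect to $\ws$ if $\PP(\frac12-\eta(x)\le t)\le At^{\frac{\alpha}{1-\alpha}}$ for every $t\in[0,\frac12]$.
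\end{definition}

For structured marginals (Definition~\ref{def:well-behaved}), the following is known.
\begin{itemize}
\item If running time is ignored, $\tilde O(d(\frac1\epsilon)^{2-2\alpha})$ labels suffice for isotropic log-concave marginals, and the exponent of $\frac1\epsilon$ is optimal~\citep{balcan2013,wang2016}.
\item \citet{diakonikolas2020poly} gave a passive learner that runs in polynomial time for every fixed $\alpha>0$.
\item \citet{zhang2021} gave an efficient active learner for $\alpha>\frac12$, with label complexity nearly linear in $d$.
\item \citet{li2024} reached all $\alpha>\frac13$. Their main theorem provides, for $\epsilon$ below a threshold depending on $A$ and $\alpha$, an efficient active learner with label complexity
\begin{equation}\label{eq:lz}
d\,A^{\frac{9-9\alpha}{3\alpha-1}}\Big(\frac1\epsilon\Big)^{\frac{8-6\alpha}{3\alpha-1}}\polylog\Big(d,\frac1\epsilon,\frac1\delta\Big).
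\end{equation}
\end{itemize}
The only proof of the last result that we know is the original one, which finds an approximate stationary point of a smooth non-convex loss. Besides a geometric lemma on the gradient, it needs a bound on the Hessian, moment bounds for the stochastic gradients, a convergence analysis of non-convex SGD, a large deviation theorem for random vectors, two validation stages, and a concentration bound for the number of queries.

\paragraph{Our contributions.} We reprove the result with one geometric lemma, which compares two rectangles, and one lemma about a scalar random walk. Theorem~\ref{thm:main} has the same distributional assumptions, the same access to data and the same range of $\alpha$ as the theorem of \citet{li2024}. It holds for all $\epsilon\in(0,1)$, and its label bound is smaller than~\eqref{eq:lz}; see Table~\ref{tab:results}. The learner is simplified along with the proof: we establish the guarantee for Algorithm~\ref{alg:main} below, and do not reanalyze their three-stage procedure.

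\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Work & Labels & Range of $\alpha$ & Passive/Active\\ \hline
\citet{diakonikolas2020poly} & $(\frac d\epsilon)^{O(1/\alpha)}$ & $(0,1]$ & Passive\\
\citet{zhang2021} & $\tilde O(d(\frac1\epsilon)^{\frac{2-2\alpha}{2\alpha-1}})$ & $(\frac12,1]$ & Active\\
\citet{li2024} & $\tilde O(d(\frac1\epsilon)^{\frac{8-6\alpha}{3\alpha-1}})$ & $(\frac13,1]$ & Active\\
This work & $\tilde O(d(\frac1\epsilon)^{\frac{4-4\alpha}{3\alpha-1}})$ & $(\frac13,1]$ & Active
\end{tabular}
\caption{Polynomial-time learners for halfspaces with Tsybakov noise and well-behaved marginals. For $\alpha<1$, the last exponent is strictly smaller than those of the other two active learners wherever they apply.}
\label{tab:results}
\end{table}

\paragraph{Key idea 1: Use the direction of the update.} The earlier proof uses the fact that the gradient is \emph{large} away from $\pm\ws$. The geometry behind this fact shows more: the expected update \emph{points toward} $\ws$. We can therefore measure progress by $\|w-\ws\|$. No loss function is needed, so there is no smoothness to verify, and we may query in a plain band.

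\paragraph{Key idea 2: Make the last iterate good.} We shrink the step size geometrically and measure the distance to $\ws$ in units of the current step size. The resulting walk has bounded steps and drifts down whenever it is high. It stays bounded with high probability, so no iterate has to be selected or validated.

\paragraph{Key idea 3: Start three times.} The walk argument applies unless the starting point is near $-\ws$. Among three starting points $120^\circ$ apart, at most one is near $-\ws$. A median removes the bad run without using any labels.

\section{Related Work}

\paragraph{Non-convex surrogates.} Up to sign, scaling and truncation, our expected update is the gradient of the ramp loss of \citet[Section 3.1]{diakonikolas2020massart}. The division of a band into a helpful and a harmful region is theirs, for Massart noise. \citet{li2024} carried it over to Tsybakov noise for the sigmoid loss, and found the bandwidth and the threshold $\alpha>\frac13$ that we use. Lemma~\ref{lem:drift} is a signed form of these arguments. Our contribution is the short route from that lemma to the theorem, and the resulting bound.

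\paragraph{Perceptron-based active learning.} Querying near the current decision boundary goes back at least to \citet{dasgupta2005} and \citet{balcan2007}. \citet{yan2017} control the angle of a noisy active Perceptron by martingale bounds, under the uniform distribution. They also run from two opposite starting points, and use labels to choose between the results. \citet{zhang2021} analyze Perceptron steps in a band through a regret bound, with epochs and a separate initialization procedure. \citet{diakonikolas2022} track the angle along normalized gradient steps, for Gaussian marginals and adversarial noise.

\paragraph{Geometric step sizes.} Geometrically decaying steps are classical in subgradient optimization~\citep{goffin1977}; see \citet{davis2019} for stochastic versions. The exponential potential in the proof of Lemma~\ref{lem:walk} is the standard drift method of \citet{hajek1982}.

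\section{Preliminaries}

Norms are Euclidean, and $\theta(w,\ws)\in[0,\pi]$ is the angle between $w$ and $\ws$. We take $d\ge2$, as the next definition presupposes.

\begin{definition}[Well-behaved distributions~\citep{diakonikolas2020poly}]\label{def:well-behaved}
The marginal $D_X$ is \emph{well-behaved} with parameters $L,R,U,\beta>0$ if:
\begin{enumerate}
\item its projection onto each two-dimensional subspace has a density that is at most $U$ everywhere and at least $L$ on the disc of radius $R$ about the origin;
\item $\PP(|\inner wx|\ge t)\le e^{1-t/\beta}$ for every unit vector $w$ and every $t>0$.
\end{enumerate}
\end{definition}
Note that $L\le U$ and $\pi LR^2\le1$. As in \citet{li2024}, the learner knows the parameters of the two definitions, and hidden constants may depend on $\alpha,L,R,U,\beta$. The notation $\tilde O$ also hides factors $\polylog(d,A,\frac1\epsilon,\frac1\delta)$.

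Put $m(x):=1-2\eta(x)$, so that
\[
\EE[y\mid x]=m(x)\sign\inner{\ws}{x}.
\]
For $\alpha<1$, Definition~\ref{def:tnc} gives $m(x)>0$ almost surely (take $t=0$) and $A\ge1$ (take $t=\frac12$). At $\alpha=1$ its exponent is infinite. We read this case as $m(x)=1$ almost surely and set $A=1$; Remark~\ref{rem:massart} covers the weaker reading as bounded noise.

We use Hoeffding's lemma~\citep{hoeffding1963} in the following form: if $|\xi|\le2$, then $\EE e^{-k\xi}\le e^{-k\EE\xi+2k^2}$ for all real $k$.

\section{Algorithm}

\begin{algorithm}[t]
\caption{Active learning of halfspaces with Tsybakov noise}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\epsilon,\delta\in(0,1)$. Set the parameters by \eqref{eq:par1}, \eqref{eq:par2} and \eqref{eq:par3}.
\STATE Fix unit vectors $p_1,p_2,p_3$ with $p_1+p_2+p_3=0$.
\STATE $q_i\gets\perc(p_i)$ for $i=1,2,3$ (Algorithm~\ref{alg:perc}).
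\STATE {\bfseries Return:} the coordinatewise median $\hat w$ of $q_1,q_2,q_3$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\perc}\label{alg:perc}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a unit vector $w_0$.
\FOR{$t=0,\dots,T-1$}
\STATE $g_t\gets\query(w_t)$ (Algorithm~\ref{alg:query}), and $s_t\gets(1+\lambda^2)^{-t/2}$.
\STATE $w_{t+1}\gets(w_t+\lambda s_tg_t)/\|w_t+\lambda s_tg_t\|$.
\ENDFOR
\STATE {\bfseries Return:} $w_T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\query}\label{alg:query}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a unit vector $w$.
\STATE Draw fresh examples $x\sim D_X$ until one lies in $S_w:=\{x:|\inner wx|\le b,\ \|x\|\le K\sqrt d\}$.
\STATE Query the label $y$ of that example.
\STATE {\bfseries Return:} $g=y\,(x-\inner wx w)/(K\sqrt d)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has three components: a query rule, a Perceptron iteration and a median. We state one lemma for each, and prove the three lemmas in Appendix~\ref{sec:key}.

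\subsection{Querying in a band (Algorithm~\ref{alg:query})}

Let $c=\frac R{32}\sqrt{L/U}$. The target distance $r$, the noise threshold $\mu$ and the bandwidth $b$ are
\begin{equation}\label{eq:par1}
r=\min\Big\{\frac12,\ \frac{\epsilon}{24U\beta^2\ln^2(4e/\epsilon)}\Big\},\qquad
\mu=\Big(\frac{cLRr}{4A}\Big)^{\frac{2-2\alpha}{3\alpha-1}},\qquad
b=cr\sqrt\mu .
\end{equation}
The probability mass $\tau$ that we can afford to discard, the truncation level $K$ and the drift $\gamma$ are
\begin{equation}\label{eq:par2}
\tau=\frac{LRb}4,\qquad K=\beta\ln\frac{ed}{\tau},\qquad
\gamma=\frac{\mu LR^2}{16(4UK+LR)K\sqrt d}.
\end{equation}
Since $c\le R/32$ and $LR^2\le1$, we have $\mu\le1$, $b\le R/32$ and $\tau\le1$. The threshold $\mu$ is chosen so that
\begin{equation}\label{eq:noise}
\PP(m(x)<\mu)\le\tau .
\end{equation}
This is trivial for $\alpha=1$. For $\alpha<1$, Definition~\ref{def:tnc} with $t=\mu/2$ bounds the left side by
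\[
A\mu^{\frac\alpha{1-\alpha}}=A\mu^{\frac{3\alpha-1}{2-2\alpha}}\sqrt\mu=\frac{cLRr}{4}\sqrt\mu=\tau .
\]
This is the only place where $\alpha>\frac13$ is needed: as $\mu\to0$, the power $\mu^{\alpha/(1-\alpha)}$ must vanish faster than $\sqrt\mu$.

\begin{lemma}\label{lem:drift}
For every unit vector $w$ we have $\PP(x\in S_w)\ge2\tau$, and the output $g$ of Algorithm~\ref{alg:query} satisfies $g\perp w$ and $\|g\|\le1$. If $\theta=\theta(w,\ws)$ satisfies $\sin\theta\ge r/4$, then
\[
\EE\inner g{\ws}\ge\gamma\sin\theta .
\]
\end{lemma}
Taking $w\perp\ws$ shows in particular that $\gamma\le1$.

\subsection{Perceptron with shrinking steps (Algorithm~\ref{alg:perc})}

The step size $\lambda$ and the number of steps $T$ are given by
\begin{equation}\label{eq:par3}
\ell=2\ln\frac{10^6}{\gamma^2r\delta},\qquad \lambda=\frac{\gamma}{36\ell},\qquad
T=\Big\lceil\frac{2\ln(1/r)}{\ln(1+\lambda^2)}\Big\rceil\le\frac4{\lambda^2}\ln\frac1r+1 .
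\end{equation}
Thus $\ell\ge1$, $\lambda\le\frac1{36}$, and $T$ is the first time at which $s_t=(1+\lambda^2)^{-t/2}$ is at most $r$.

\begin{lemma}\label{lem:walk}
If $w_0$ is a unit vector with $\|w_0-\ws\|^2\le3$, then with probability at least $1-\delta/6$ the output of Algorithm~\ref{alg:perc} satisfies $\|w_T-\ws\|\le2r$.
\end{lemma}

\subsection{Combining the three runs without labels}

\begin{lemma}\label{lem:median}
At least two of the starting points satisfy $\|p_i-\ws\|^2\le3$. If at least two of $q_1,q_2,q_3$ are within distance $2r$ of $\ws$, then $\|\hat w-\ws\|\le3r$.
\end{lemma}

\section{Performance Guarantees}

\begin{theorem}\label{thm:main}
Let $D$ have $(A,\alpha)$-Tsybakov noise with $\alpha\in(\frac13,1]$, let $D_X$ be well-behaved, and let $\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:main} queries
\[
\tilde O\Big(d\Big(\frac A\epsilon\Big)^{\frac{4-4\alpha}{3\alpha-1}}\Big)
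\]
labels, and this number is also bounded by~\eqref{eq:lz}. With probability at least $1-\delta$, its output satisfies $\err(\hat w)-\err(\ws)\le\epsilon$ and it runs in time $\tilde O\big(\frac{d^2}\epsilon(\frac A\epsilon)^{\frac{5-5\alpha}{3\alpha-1}}\big)$.
\end{theorem}

\begin{proof}
\emph{Error.} By Lemmas~\ref{lem:walk} and~\ref{lem:median}, $\|\hat w-\ws\|\le3r$ with probability at least $1-\delta/3$. In that case, Lemma~\ref{lem:band}(2) of Appendix~\ref{sec:aux} with $M=\beta\ln(4e/\epsilon)$ gives
\[
\err(\hat w)-\err(\ws)\le12UrM^2+\frac\epsilon2\le\epsilon .
\]

\emph{Labels.} The algorithm queries exactly $3T=O(\ell^2\gamma^{-2}\ln\frac1r)=\tilde O(d/\mu^2)$ labels, which by~\eqref{eq:par1} is the displayed bound. To compare with~\eqref{eq:lz}, note that $A$ enters the logarithms only through $\ln\frac1\mu$, any fixed power of which is $O(\frac1\mu)$. Up to $\polylog(d,\frac1\epsilon,\frac1\delta)$, the count is therefore at most $d/\mu^3$, and hence at most $d(A/\epsilon)^{\frac{6-6\alpha}{3\alpha-1}}$. Since $A\ge1>\epsilon$, this is bounded by~\eqref{eq:lz}.

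\emph{Time.} By Lemma~\ref{lem:drift}, each unlabeled draw is accepted with probability at least $2\tau$. By a union bound, with probability at least $1-\delta/2$ each of the $3T$ calls to \query ends within $\lceil\frac1{2\tau}\ln\frac{6T}\delta\rceil=\tilde O(\frac1{\epsilon\sqrt\mu})$ draws. Each draw and each update costs $O(d)$ operations, for a total of $\tilde O(d^2\epsilon^{-1}\mu^{-5/2})$. The two failure probabilities sum to less than $\delta$.
\end{proof}

\begin{remark}\label{rem:massart}
The proof uses the noise only through $m\ge0$ and~\eqref{eq:noise}. If $\eta(x)\le\eta_0<\frac12$ for all $x$, both hold with $\mu=1-2\eta_0$. The same proof then recovers the label complexity $d/(1-2\eta_0)^2$, up to logarithmic factors, that \citet{zhang2021} obtained for Massart noise.
\end{remark}

\section{Conclusions and open problems}

For $\alpha>\frac13$, a Perceptron step in a narrow band moves toward the optimal halfspace on average, and this fact is enough for efficient active learning. Two questions remain. Our exponent $\frac{4-4\alpha}{3\alpha-1}$ is $\frac2{3\alpha-1}$ times the information-theoretic exponent $2-2\alpha$; can a polynomial-time learner close this gap? And can one achieve label complexity nearly linear in $d$ in polynomial time when $\alpha\le\frac13$, where the comparison in Lemma~\ref{lem:drift} breaks down?

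\appendix

\section{Key lemmas}\label{sec:key}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The properties $g\perp w$ and $\|g\|\le1$ hold by construction. Write $\ws=w\cos\theta+v\sin\theta$ with a unit vector $v\perp w$, and put $u=\inner wx$ and $z=\inner vx$. Then
\[
\inner{\ws}{x}=u\cos\theta+z\sin\theta,\qquad \inner g{\ws}=\frac{yz\sin\theta}{K\sqrt d}.
\]

\emph{The helpful rectangle.} The rectangle $\{|u|\le b,\ \frac R4\le z\le\frac{3R}4\}$ has area $Rb$ and lies in the disc of radius $R$, so its probability is at least $LRb=4\tau$. Remove from it the points with $m(x)<\mu$, which have probability at most $\tau$ by~\eqref{eq:noise}. Also remove those with $\|x\|>K\sqrt d$, which have probability at most $de^{1-K/\beta}=\tau$ by a union bound over coordinates. The remaining set $G\subseteq S_w$ has probability at least $2\tau$.

\emph{The harmful rectangle.} Now suppose $\sin\theta\ge r/4$, and let $a=4b/r=\frac R8\sqrt{\mu L/U}\le\frac R8$. If $x\in S_w$ and $|z|>a$, then $|z|\sin\theta>b\ge|u|$. So $\inner{\ws}{x}$ has the sign of $z$, and
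\[
\EE[yz\mid x]=m(x)|z|\ge0 .
\]
On $G$ this quantity is at least $\mu R/4$. The rest of $S_w$ lies in the rectangle $\{|u|\le b,\ |z|\le a\}$, which has probability at most $4Uab$ and on which $yz\ge-a$. Therefore
\[
\EE[yz\,\ind(x\in S_w)]\ge\frac{\mu R}4\cdot2\tau-4Ua^2b
=\frac{\mu LR^2b}8-\frac{\mu LR^2b}{16}=\frac{\mu LR^2b}{16}.
\]
By Lemma~\ref{lem:band}(1), $\PP(x\in S_w)\le4UbK+\tau\le(4UK+LR)b$. Dividing gives $\EE[yz\mid x\in S_w]\ge\gamma K\sqrt d$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $X_t=\|w_t-\ws\|^2/s_t^2$, so that $X_0\le3$. Since $s_T\le r$, it is enough to show that $X_T\le\frac{15}4$ with probability at least $1-\delta/6$. Write $\EE_t$ for expectation given $g_0,\dots,g_{t-1}$.

\emph{One step.} Suppose $t<T$ and $X_t\le\frac{15}4$. Put $\xi_t=\inner{g_t}{\ws}/s_t=\inner{g_t}{\ws-w_t}/s_t$, so that $|\xi_t|\le\sqrt{X_t}\le2$. As $g_t\perp w_t$, the vector $w_t+\lambda s_tg_t$ has norm at least $1$. Normalizing it is thus a projection onto the unit ball, which does not increase its distance to $\ws$. Hence
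\begin{equation}\label{eq:step}
X_{t+1}\le(1+\lambda^2)(X_t-2\lambda\xi_t+\lambda^2)\le X_t-2\lambda\xi_t+10\lambda^2,
\end{equation}
where the second inequality uses $X_t-2\lambda\xi_t+\lambda^2\le(2+\lambda)^2\le9$. There are two cases.
\begin{enumerate}
\item If $X_t<1$, then \eqref{eq:step} and $\lambda\le\frac1{36}$ give $X_{t+1}\le3$.
\item If $1\le X_t\le\frac{15}4$, then $\Delta=\|w_t-\ws\|$ satisfies $\Delta\ge s_t>r$ and $\Delta^2\le\frac{15}4$, so
\[
\sin\theta(w_t,\ws)=\Delta\sqrt{1-\Delta^2/4}\ge s_t/4>r/4 .
\]
Lemma~\ref{lem:drift} gives $\EE_t\xi_t\ge\gamma/4$. By \eqref{eq:step} and Hoeffding's lemma with $k=2\ell\lambda$,
\[
\EE_te^{\ell(X_{t+1}-X_t)}\le\exp\Big(-\frac{\ell\lambda\gamma}2+8\ell^2\lambda^2+10\ell\lambda^2\Big)\le1,
\]
because $\gamma=36\ell\lambda$ and $\ell\ge1$.
\end{enumerate}

\emph{All steps.} Let $N$ be the first time at which $X_t>\frac{15}4$, with $N=\infty$ if there is none, and let $Z_t=\exp(\ell(X_{\min(t,N)}-3))$. If $t\ge N$, then $Z_{t+1}=Z_t$. Otherwise $Z_{t+1}\le1$ in the first case, and $\EE_tZ_{t+1}\le Z_t$ in the second. So $\EE_tZ_{t+1}\le Z_t+1$ always, and $Z_0\le1$ gives $\EE Z_T\le T+1$. By Markov's inequality,
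\[
\PP(N\le T)\le(T+1)e^{-3\ell/4}\le\frac{4\cdot36^2\,\ell^2}{\gamma^2r}\,e^{-3\ell/4}
\le\frac{10^6}{6\gamma^2r}\,e^{-\ell/2}=\frac\delta6 .
\]
Here we used $T+1\le4/(\lambda^2r)$, which follows from~\eqref{eq:par3} and $\ln\frac1r\le\frac1r-1$, and then $\ell^2\le32e^{\ell/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
The three numbers $\inner{p_i}{\ws}$ sum to $0$ and are each at most $1$, so at most one is below $-\frac12$. For the other two, $\|p_i-\ws\|^2=2-2\inner{p_i}{\ws}\le3$.

Next, suppose $q_i$ and $q_j$, with $i\ne j$, are within $2r$ of $\ws$. The median of three numbers lies between any two of them. Applying this in each coordinate gives $\|\hat w-\ws\|^2\le\|q_i-\ws\|^2+\|q_j-\ws\|^2\le8r^2$.
\end{proof}

\section{Auxiliary lemma}\label{sec:aux}

The two estimates below are standard; versions of them appear in \citet{zhang2021} and \citet{li2024}.

\begin{lemma}\label{lem:band}
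Let $D_X$ be well-behaved and let $h,M>0$.
\begin{enumerate}
\item[(1)] For every unit vector $w$, $\PP(|\inner wx|\le h)\le4UhM+e^{1-M/\beta}$.
\item[(2)] For every $w\in\RR^d$ with $\|w-\ws\|\le h$, $\err(w)-\err(\ws)\le4UhM^2+2e^{1-M/\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a unit vector $v\perp w$. If $|\inner wx|\le h$, then either $(\inner wx,\inner vx)$ lies in the rectangle $[-h,h]\times[-M,M]$, or $|\inner vx|>M$. Apply the density bound to the first event and the tail bound to the second.

(2) The excess error is at most the probability that $w$ and $\ws$ label $x$ differently. When they do, $|\inner{\ws}{x}|\le|\inner{w-\ws}{x}|$, so either $|\inner{\ws}{x}|\le hM$ or $|\inner{w-\ws}{x}|>hM$. Apply (1) to the first event and the tail bound to the second.
\end{proof}

\end{document}
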